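\documentclass[a4paper,11pt,DIV=11]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}
\addtokomafont{disposition}{\rmfamily\normalfont\scshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rot}{rot}

\begin{document}
\title{Torsion Angles and the Topology of Large Ring Molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
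Torsion angles are the standard dictionary for interpreting loops in molecular data. In a ring they are tied together by six nonlinear equations, and it is not clear how much of the topology they explain. We determine the homotopy type of the conformation space of a molecule with fixed bond lengths and angles, self-intersections allowed, in a range of degrees that grows linearly with the ring size. For $N$ torsions and $b$ independent rings it is that of $(S^1)^N\times(\Omega S^3)^b$. Hence the torsions are a basis of the real first cohomology, they generate a subgroup of index $2^b$ over the integers, and each ring carries a class of degree two that no circular coordinates explain. The theorem covers protein backbones and non-degenerate linkages with revolute joints. For cycloalkanes it gives the first cohomology from $175$ atoms on. Finally, we prove that on a long cycloalkane the topologically non-trivial circular coordinates of least Dirichlet energy are asymptotically the torsions themselves.
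\end{abstract}

\section{Introduction}
A molecule changes its shape mostly by turning about its bonds. Bond lengths and bond angles are stiff, so a conformation is well described by a list of torsion angles. In a molecule without flexible rings the torsions move independently, and the conformations form a torus.

Rings change this picture. The conformations of cyclohexane form two isolated chairs and a circle of boats \cite{crippen,ohara}. Along this circle the torsions only oscillate, so none of them accounts for the loop. For cyclooctane, computations show a sphere and a Klein bottle that meet in two circles \cite{martin}. Macrocycles, cyclic peptides and cross-linked proteins have conformation spaces of far higher dimension, out of reach of such computations.

Grande and Meil\u a \cite{circol} recently proposed the method \textsc{circol} for attaching a meaning to loops in data. From a dictionary of circle-valued functions it selects a basis of the first cohomology with least Dirichlet energy. On three small molecules without flexible rings, it returns the chemically relevant torsions. Two questions lie behind this success. Does the dictionary of torsions span the cohomology at all? And why should a least-energy criterion prefer a physical angle to every other function?

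This paper answers the first question for molecules with large rings, and the second for large cycloalkanes. The irregular behaviour of small rings disappears in low degrees. What remains depends only on the numbers of torsions and rings, and not on the bond lengths, the bond angles, or the singularities of the conformation space.

\paragraph{Contributions and outline}
Section~\ref{sec:setting} sets up the model. Section~\ref{sec:topology} contains the main result, a Lefschetz-type theorem for conformation spaces (Theorem~\ref{thm:main}), and its consequences for the torsion dictionary (Corollary~\ref{cor:dictionary}). Its key ingredient is a linear lower bound for the Morse index of a stressed chain. Section~\ref{sec:cyclo} treats cycloalkanes. There we make the range explicit (Theorem~\ref{thm:explicit}) and show that energy minimisation recovers the torsions, whatever else the dictionary contains (Theorem~\ref{thm:energy}). Section~\ref{sec:discussion} discusses limitations, and the three appendices contain the longer proofs.

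\subsection{Related Work}
Circular coordinates go back to de Silva, Morozov and Vejdemo-Johansson \cite{desilva}, and Scoccola et al.\ \cite{scoccola} choose among them by Dirichlet energy. Lee and Maggs \cite{leemaggs} study their convergence from a sample to the underlying manifold. Dictionaries of torsions are used in \cite{koelle,circol}. Our results concern the underlying space itself, and say what these methods should find there.

The closest earlier work is on polygons with fixed edge lengths and angles. Crippen \cite{crippen} treated cycloalkanes with at most seven atoms, partly numerically, and O'Hara \cite{ohara} treated hexagons with any bond angle. Cyclooctane was studied computationally in \cite{martin,membrillo}. Goto, Komatsu and Yagi \cite{goto} found spheres in a related model of polygons close to the planar regular one. We know of no earlier determination of even the number of components for all large cycloalkanes.

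Much more is known when the bond angles are free. The homology of planar and spatial polygon spaces is computed in \cite{farber,hausmann,milgram}, and spherical polygons are studied in \cite{kapovich}. In the Morse-theoretic treatments the critical configurations are collinear and can be listed. With fixed angles they include, among many others, all planar configurations, and we bound their index without listing them.

Several ideas are borrowed. Deducing high connectivity from large Morse indices is the method of Bott \cite{bott}, which we use in the form given by Milnor \cite[\S\S16, 22]{milnor}. Alternating between two non-commuting motions to make a second variation indefinite underlies the Goh condition of control theory \cite{sachkov}. Agrachev, Boarotto and Lerario \cite{abl} use it to show that generic singular horizontal curves are homotopically invisible. There one may alternate arbitrarily fast. A chain has finitely many joints, and a taut chain of any length has index zero, so a different argument is needed. The energy theorem combines Thomson's principle from potential theory with Dirac's belt trick.

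\section{Circular coordinates on conformation spaces}\label{sec:setting}
We write $\T=\R/2\pi\Z$ and $G=SE(3)$. The rotational part of $h\in G$ is $\rot h$, the image of the origin is $h0$, and $R(\phi)$ is the rotation by $\phi$ about the third coordinate axis.

\paragraph{Chains}
A \emph{chain} with $m\ge1$ joints and \emph{links} $A_0,\dots,A_m\in G$ is the map
\begin{equation}
F\colon\T^m\to G,\qquad F(\phi)=A_0R(\phi_1)A_1\cdots R(\phi_m)A_m.
\end{equation}
The $\phi_i$ are its \emph{torsions}. Put $P_i=A_0R(\phi_1)\cdots A_{i-1}$. The axis of joint $i$ passes through $p_i=P_i0$ and has direction $u_i=(\rot P_i)e_3$. We also put $p_{m+1}=F(\phi)0$.

\paragraph{Twists and wrenches}
An element $\eta$ of the Lie algebra $\fg$, or \emph{twist}, is a vector field $\eta(x)=\Omega\times x+v$ with \emph{angular part} $\Omega$. The matrix commutator is
\[
[\eta,\eta'](x)=\Omega\times\eta'(x)-\Omega'\times\eta(x),
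\]
with angular part $\Omega\times\Omega'$. The twist of joint $i$ is $\xi_i=(\partial_iF)F^{-1}$, that is, $\xi_i(x)=u_i\times(x-p_i)$. A \emph{wrench} $\lambda\in\fg^*$ has a force $f\in\R^3$ and a moment $M(p)$ at each point $p$, with
\begin{equation}\label{eq:wrench}
\lambda(\eta)=\ip f{\eta(p)}+\ip{M(p)}\Omega,\qquad M(q)-M(p)=f\times(q-p).
\end{equation}
Evaluating at $p_i$ gives
\begin{equation}\label{eq:omega}
\omega_{ij}:=\lambda([\xi_i,\xi_j])=\ip{M(p_i)}{u_i\times u_j}+\ip{f\times u_i}{(p_j-p_i)\times u_j}.
\end{equation}
In this formula $p_i$ and $p_j$ may be replaced by any points on the two axes.

\paragraph{Non-degenerate chains}
Some chains, such as those with all axes parallel, do not move in a truly spatial way. The following local condition excludes them.

\begin{definition}
Let $L\ge1$, $r\in\mathbb N$ and $\kappa>0$. A chain is \emph{$(L,r,\kappa)$-non-degenerate} if $|A_i0|\le L$ for all $i$, and
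\begin{equation}\label{eq:nondeg}
\max_{j\in B}|\lambda(\xi_j)|+\max_{j,l\in B}|\lambda([\xi_j,\xi_l])|\ge\kappa\bigl(|f|+|M(p_i)|\bigr)
\end{equation}
for all $\phi$, all wrenches $\lambda$, and all sets $B=\{i,\dots,i+r-1\}$ of $r$ consecutive joints.
\end{definition}

Suppose that the links come from a finite list, and that the twists of $r$ consecutive joints and their pairwise brackets always span $\fg$. Then \eqref{eq:nondeg} holds with $\kappa$ independent of $m$, by compactness after moving $P_i$ to the identity.

The spanning condition is easy to check for molecules. If two distinct axes meet at $p$, a wrench that annihilates their twists and their bracket has $M(p)=0$. A wrench whose moment vanishes at three non-collinear points is zero. So $r=4$ works for chains of atoms with bond angles in $(0,\pi)$. Likewise $r=7$ works for a protein backbone with two free torsions at each $\alpha$-carbon, since three consecutive $\alpha$-carbons are never collinear.

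\paragraph{Molecules}
A \emph{molecule} is a finite connected oriented graph, with loops and multiple arcs allowed, together with a chain $F_e$ with $m_e$ joints for each arc $e$. The vertices stand for rigid branch points or end groups. Let $N=\sum_em_e$, and let $b\ge1$ be the first Betti number of the graph. The \emph{conformation space} $\cC\subset\T^N$ consists of those $\phi$ for which there are frames $h_v\in G$ with
\begin{equation}
h_vF_e(\phi_e)=h_w\qquad\text{for every arc }e=(v,w).
\end{equation}
We make the frames unique by setting $h_{v_0}=1$ at a base vertex. The space $\cC$ is a compact real algebraic set, possibly singular. A \emph{ring} is a simple cycle $\mathfrak c$ of the graph, regardless of orientations. The \emph{ring size} is
\begin{equation}
n=\min_{\mathfrak c}\frac1{|\mathfrak c|}\sum_{e\in\mathfrak c}m_e,
\end{equation}
the least number of joints per branch point on a ring. Single arcs, such as cross-links, may be short. A molecule with one vertex and one loop has $n=N$ and $\cC=F^{-1}(1)$.

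\paragraph{Problem formulation}
A continuous map $g\colon\cC\to\T$ has a class $[g]\in H^1(\cC;\Z)$, which determines it up to homotopy. Given a finite dictionary of such maps, the selection problem of \cite{circol} asks for a subset of least total Dirichlet energy whose classes are a basis of $H^1(\cC;\R)$. We want to know whether the torsions contain such a basis, and whether they are selected.

\section{The topology of conformation spaces}\label{sec:topology}
Below, $\Omega S^d$ denotes the based loop space of the sphere.

\begin{theorem}[Lefschetz theorem for conformation spaces]\label{thm:main}
For all $L,r,\kappa$ there is $c>0$ with the following property. Consider a molecule with $(L,r,\kappa)$-non-degenerate chains and ring size $n$, and suppose that $k=\lfloor cn\rfloor\ge2$. Then $\cC$ is non-empty and connected, and there is a map
\[
\cC\longrightarrow(S^1)^N\times(\Omega S^3)^b
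\]
that induces isomorphisms on homotopy groups and on integral homology and cohomology in all degrees at most $k-2$. In these degrees the cohomology is torsion-free, and the Betti numbers are the coefficients of $(1+x)^N(1-x^2)^{-b}$.
\end{theorem}

The linear order of the range is optimal. For a single ring, $\cC\subset\T^n$ has no cohomology above degree $n$, while the model has cohomology in every degree.

\begin{corollary}[What the torsions explain]\label{cor:dictionary}
Suppose that $k\ge3$.
\begin{enumerate}
\item The winding numbers of the torsions identify $\pi_1(\cC)$ with the lattice of those $x\in\Z^N$ whose sum over the joints of every ring is even.
\item The classes $[\phi_1],\dots,[\phi_N]$ are a basis of $H^1(\cC;\R)$.
\item They generate a subgroup of index $2^b$ in $H^1(\cC;\Z)$. The whole group is obtained by adding, for each ring, half the sum of its torsion classes.
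\item If $k\ge4$, the products of classes of degree one span a subspace of codimension $b$ in $H^2(\cC;\R)$.
\end{enumerate}
\end{corollary}

So the torsions explain every loop over $\R$. Moreover, none of them is redundant, although they satisfy $6b$ equations.

\paragraph{The index of a stressed chain}
A \emph{stress} of a chain at $\phi$ is a wrench $\lambda\ne0$ with $\lambda(\xi_i)=0$ for all $i$. For $t\in\R^m$ put
\begin{equation}
\eta_t=\sum_it_i\xi_i,\qquad Q(t)=\sum_{i<j}t_it_j\omega_{ij}.
\end{equation}
The \emph{index} $\iota$ of the stress is the largest dimension of a subspace of $\{t:\eta_t=0\}$ on which $Q$ is negative definite. If $\eta_t=0$, then
\begin{equation}\label{eq:second}
F(\phi+st)F(\phi)^{-1}=e^{st_1\xi_1}\cdots e^{st_m\xi_m}
=\exp\Bigl(\frac{s^2}2\sum_{i<j}t_it_j[\xi_i,\xi_j]+O(s^3)\Bigr).
\end{equation}
Thus $Q(t)$ is the second derivative along $t$ of any function of the end frame whose right-trivialised differential is $\lambda$.

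\begin{proposition}[Index bound]\label{prop:index}
There are $c_0,C_0>0$, depending only on $L,r,\kappa$, such that every stress of an $(L,r,\kappa)$-non-degenerate chain satisfies
\[
\ip f{F(\phi)0}\le|f|\bigl(C_0(\iota+1)-c_0m\bigr).
\]
If $f=0$, then $c_0m\le C_0(\iota+1)$.
\end{proposition}

The proof is in Appendix~\ref{app:index}, and the idea is as follows. A piece of chain without negative directions cannot linger anywhere, because it would nearly repeat a pair of non-commuting axes. It cannot advance far in the direction of $f$ either, because it would buckle. It must therefore travel against $f$ at a definite speed.

\paragraph{Proof of the Lefschetz theorem}
We relax the closure equations and then remove the mismatch by Morse theory, in four steps.

\paragraph{Step 1: Relax the closure equations}
Let $\cY$ be the space of triples $(\phi,h,\gamma)$, where $\phi\in\T^N$, the frames $h_v$ are arbitrary except that $h_{v_0}=1$, and $\gamma_e$ is a path in $SO(3)$ from $\rot(h_vF_e(\phi_e))$ to $\rot h_w$ for each arc $e=(v,w)$. Constant paths embed $\cC$ in $\cY$.

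The space $\cY$ is a pullback of a path fibration. Its homotopy type over $\T^N$ is therefore unchanged if we deform all links to the identity and forget translations. Next we shrink the paths on a spanning tree, which expresses the frames through $\phi$. What remains is the homotopy fibre of
\begin{equation}\label{eq:model}
\T^N\xrightarrow{\ \Sigma\ }\T^b\xrightarrow{\ R\times\dots\times R\ }SO(3)^b,
\end{equation}
where $\Sigma$ lists the signed sums of torsions around the fundamental cycles. Each such cycle has a joint that lies on no other, so $\Sigma$ is a split surjection. The homotopy fibre of $SO(2)\to SO(3)$ is $\Omega S^2\simeq S^1\times\Omega S^3$. Hence
\[
\cY\simeq\T^{N-b}\times(\Omega S^2)^b\simeq(S^1)^N\times(\Omega S^3)^b.
\]
It remains to show that for $j<k$ every map $(D^j,\partial D^j)\to(\cY,\cC)$ can be deformed into $\cC$ relative to the boundary.

\paragraph{Step 2: Pass to finite dimensions}
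Give $SO(3)$ the bi-invariant metric with injectivity radius $\pi$. For $\ell\ge2$, let $\cY_\ell\subset\cY$ be the subspace in which each $\gamma_e$ consists of $\ell$ geodesic pieces of equal duration and of length less than $\pi$. It is a manifold, with $\phi$, $h$ and the interior break points as coordinates. On it consider the smooth function
\[
\Psi=\sum_e\Psi_e,\qquad
\Psi_e=\frac12\int_0^1|\dot\gamma_e|^2+\frac12\bigl|h_vF_e(\phi_e)0-h_w0\bigr|^2.
\]
Its zero set is $\cC$. The set $\{\Psi\le a\}$ is compact when $2a<\ell\pi^2$, because the graph is connected.

Geodesic interpolation deforms a given map of $D^j$ into some $\cY_\ell$, fixing constant paths. Its image then lies in some $\{\Psi<a\}$. Replacing $\ell$ by a multiple does not change $\Psi$, so we may assume $2a<\ell\pi^2$.

\paragraph{Step 3: Bound the Morse indices}
Take a critical point with $\Psi>0$, and let $I$ be the index of the Hessian there. Each $\gamma_e$ is an unbroken geodesic. Let $\lambda_e$ be the right-trivialised differential of $\Psi_e$ with respect to the end frame $h_vF_e(\phi_e)$. Its force is $f_e=h_vF_e(\phi_e)0-h_w0$, and its moment at the end point has length $|\dot\gamma_e|$. So some $\lambda_e$ is non-zero.

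Stationarity in $\phi_e$ says that each non-zero $\lambda_e$ is a stress of its chain, placed at $h_v$. By \eqref{eq:second}, this stress has index at most $I$.

The function $\Psi_e$ is unchanged when the end frame, $h_w$ and $\gamma_e$ are moved together, and it is stationary in the break points. Its differential in $h_w$ is therefore $-\lambda_e$. Stationarity in the frames now says that $(\lambda_e)$ is a circulation: inflow equals outflow at every $v\ne v_0$, and hence also at $v_0$. In particular $\sum_e\ip{f_e}{h_w0-h_v0}=0$. With Proposition~\ref{prop:index} we get
\begin{equation}\label{eq:virial}
0\le\sum_e|f_e|^2=\sum_e\ip{f_e}{h_vF_e(\phi_e)0-h_v0}\le\sum_e|f_e|\bigl(C_0(I+1)-c_0m_e\bigr).
\end{equation}

A real circulation $(x_e)$ is a sum of flows around rings without cancellation on any arc. Hence $\sum|x_e|m_e\ge n\sum|x_e|$. Applied to the three components of the forces, this gives $\sqrt3\sum|f_e|m_e\ge n\sum|f_e|$. If some force is non-zero, \eqref{eq:virial} yields $C_0(I+1)\ge c_0n/\sqrt3$.

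If all forces vanish, we use that the support of $(\lambda_e)$ contains a ring, and so an arc with $m_e\ge n$. The second part of the proposition gives $C_0(I+1)\ge c_0n$. In both cases $I\ge k$ for $c=c_0/(2C_0)$.

\paragraph{Step 4: Push the disc down}
The set $\cC$ is triangulable, hence a neighbourhood retract in $\cY_\ell$. A small neighbourhood of it can therefore be deformed into it within $\cY_\ell$, fixing $\cC$. This neighbourhood contains $\{\Psi\le\delta\}$ for some $\delta>0$, and we may take $\delta$ and $a$ to be regular values.

On $\{\delta\le\Psi\le a\}$, approximate $\Psi$ in $C^2$ by a Morse function that agrees with it near the boundary. By compactness, all critical points of a close approximation have index at least $k$. So $\{\Psi\le a\}$ arises, up to homotopy, from $\{\Psi\le\delta\}$ by attaching cells of dimension at least $k$. A disc of dimension $j<k$ can be pushed off these cells and then into $\cC$. The case $j=0$ shows in particular that $\cC\neq\varnothing$. This proves Theorem~\ref{thm:main}.\qed

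\begin{proof}[Proof of Corollary~\ref{cor:dictionary}]
Since $\pi_2SO(3)=0$, the group $\pi_1\cC=\pi_1\cY$ is the kernel of the surjection $\Z^N\to(\Z/2)^b$ induced by \eqref{eq:model}. This is (1). The group $H^1(\cC;\Z)$ is the dual lattice, which gives (2) and (3). Part (4) follows from the K\"unneth formula, as $\Omega S^3$ is simply connected with $H^2=\Z$.
\end{proof}

\section{Cycloalkanes}\label{sec:cyclo}
Fix a bond angle $\alpha\in(0,\pi)$. Let $\cC_n$ be the space of closed polygons with $n$ labelled unit edges and all angles $\alpha$, up to rigid motion. Thus
\[
\cC_n=F_n^{-1}(1),\qquad F_n(\phi)=R(\phi_1)A\cdots R(\phi_n)A,
\]
where $A0=e_3$ and $\rot A$ is the rotation by $\pi-\alpha$ about $e_1$. Cycloalkanes have $\cos\alpha=-1/3$.

\subsection{An explicit range}
The constant in Theorem~\ref{thm:main} comes from the pigeonhole principle and is tiny. When consecutive axes meet, $Q$ can be made tridiagonal, and Appendix~\ref{app:explicit} obtains a much better bound.

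\begin{theorem}[Explicit range]\label{thm:explicit}
For $\cos\alpha=-1/3$, Theorem~\ref{thm:main} and Corollary~\ref{cor:dictionary} hold for $\cC_n$ with $k=\lfloor(n-1)/29\rfloor-3$. In particular, for $n\ge175$ the space $\cC_n$ is connected, and in the basis of torsion classes
\begin{equation}\label{eq:lattice}
H^1(\cC_n;\Z)=\Z^n\cup(\Z+\tfrac12)^n.
\end{equation}
\end{theorem}

This is the lattice $D_n^*$, the classical example of a lattice whose shortest vectors span over $\R$ but do not generate it.

\subsection{Coordinates of least energy}
Let $\cC_n^\circ$ be the part of $\cC_n$ where $dF_n$ is onto. We give it the metric induced by the flat torus, which is the metric of the data $(\cos\phi_i,\sin\phi_i)_i\in\R^{2n}$. Let $\mu$ be its Riemannian volume, normalised to mass one. A \emph{circular coordinate} is a continuous map $g\colon\cC_n\to\T$ that is smooth on $\cC_n^\circ$, and its energy is
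\[
E(g)=\int|\nabla g|^2\,d\mu.
\]
Since $\sum_i|\nabla\phi_i|^2=n-6$, cyclic symmetry gives $E(\phi_i)=1-6/n$.

\begin{theorem}[Energy selects the torsions]\label{thm:energy}
Fix $\alpha\in(0,2\pi/3)$. There are $\varepsilon_n\to0$ such that the following holds for all large $n$.
\begin{enumerate}
\item If $g$ is a circular coordinate with $[g]\ne0$ and $E(g)\le6/5$, then $[g]=\pm[\phi_i]$ for some $i$, and
\[
E(g\mp\phi_i)\le E(g)-1+\varepsilon_n.
\]
\item Take any finite dictionary of circular coordinates that contains the torsions. Every solution of the selection problem can be ordered as $g_1,\dots,g_n$ so that $E(g_i\mp\phi_i)\le\varepsilon_n$ for all $i$, with suitable signs.
\end{enumerate}
\end{theorem}

Thus the Riemannian geometry and the topology of $\cC_n$ determine the torsions asymptotically, up to order, signs and additive constants.

The proof is in Appendix~\ref{app:energy}. By the belt trick, one torsion can be turned through $4\pi$ while a bounded piece of the chain absorbs the motion. Averaging many such loops gives a divergence-free vector field that moves this torsion and almost nothing else. Testing $dg$ against the field gives the bound.

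\section{Discussion}\label{sec:discussion}
\paragraph{Summary}
We have shown three things.
\begin{enumerate}
\item In a range linear in the ring size, conformation spaces have a universal homotopy type.
\item The torsions are a real basis of $H^1$. They miss one half-sum per independent ring over $\Z$, and one class per independent ring in degree two.
\item On long cycloalkanes, least Dirichlet energy singles out the torsions among all non-trivial circular coordinates.
\end{enumerate}

\paragraph{Limitations}
As in \cite{crippen,ohara}, bonds may pass through each other. This matters for long rings. Embedded polygons are separated by their knot types, and on them the writhe gives a real lift of the total torsion \cite{banchoff}. Theorem~\ref{thm:energy} is proved only for equilateral, equiangular rings in the torsion metric, and it gives no rate. We also do not address how many samples are needed to observe these classes.

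\paragraph{Future work}
We do not expect $175$ to be close to the true threshold, and it would be useful to know the ring size from which \eqref{eq:lattice} holds. Another question is which of the classes found here survive on sublevel sets of a realistic potential energy.

\appendix
\section{Proof of the index bound}\label{app:index}
We prove Proposition~\ref{prop:index}. Scale the stress so that $|f|\in\{0,1\}$. All constants depend only on $L,r,\kappa$. If the support of $t$ precedes that of $t'$, then
\begin{equation}\label{eq:add}
Q(t+t')=Q(t)+Q(t')+\lambda([\eta_t,\eta_{t'}]).
\end{equation}

Call an interval of joints \emph{stable} if $Q(t)\ge0$ for all $t$ supported in it with $\eta_t=0$. All twists $\eta_t$ lie in the five-dimensional space $\ker\lambda$. Therefore
\begin{equation}\label{eq:six}
\text{a stable interval supports no six-dimensional space on which $Q$ is negative definite.}
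\end{equation}
Fix a stable interval and cut it into \emph{blocks} of $r$ consecutive joints, discarding a remainder. The \emph{base point} $p_B$ of a block is the point $p_i$ of its first joint. Consecutive base points are at most $rL$ apart.

\paragraph{Step 1: A stable interval does not linger}
\begin{lemma}\label{lem:linger}
There is a constant $K$ such that for every $p\in\R^3$, with $\sigma=|f|+|M(p)|$, fewer than $K$ blocks satisfy $|f|\,|p_B-p|\le\sigma/2$.
\end{lemma}
\begin{proof}
Such a block has $|f|+|M(p_B)|\ge\sigma/2$ by \eqref{eq:wrench}. By \eqref{eq:nondeg} it contains joints $j<l$ with $|\omega_{jl}|\ge\kappa\sigma/2$. For a suitable sign, $t^B=e_j\pm e_l$ has $Q(t^B)\le-\kappa\sigma/2$. Let $\eta_B$ be the twist of $t^B$.

Consider the seminorm $\|\eta\|=|\Omega|+|f||\eta(p)|/\sigma$ on $\fg$. It satisfies
\[
|\lambda([\eta,\eta'])|\le\sigma\|\eta\|\|\eta'\|,\qquad\|\eta_B\|\le D:=3+2rL.
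\]
Suppose that there are $K$ such blocks, with $K$ large in terms of $D$ and $\kappa$. Since $\dim\fg=6$, six of the $\eta_B$ are within $\kappa/(6D)$ of each other. For any two of these,
\[
|\lambda([\eta_B,\eta_{B'}])|=|\lambda([\eta_B,\eta_{B'}-\eta_B])|\le\kappa\sigma/6.
\]
By \eqref{eq:add}, $Q(\sum y_Bt^B)\le\kappa\sigma(-\frac12+\frac5{12})|y|^2$ for $y\in\R^6$. This contradicts \eqref{eq:six}.
\end{proof}

If $f=0$, the lemma says that a stable interval has fewer than $K$ blocks. In Steps 2 and 3 we assume that $|f|=1$ and that there are at least $K$ blocks. We call $Z_i=\ip f{p_i}$ the \emph{height} of joint $i$.

\paragraph{Step 2: It stays in a cylinder}
Every base point has $K$ base points within distance $KrL$. The lemma then forces $|M(p_B)|\le2KrL$. So $|M(p_i)|\le R_0:=3KrL$ for all joints in the blocks, and $|f\times(p_j-p_i)|\le2R_0$ by \eqref{eq:wrench}. The blocks thus lie in a cylinder of bounded radius parallel to $f$.

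Since $\sigma\ge1$, every ball of radius $1/2$ contains fewer than $K$ base points. Hence there is a constant $K'$ such that at most $K'$ base points have heights in any interval of length one.

\paragraph{Step 3: It does not rise}
Put $a_i=f\times u_i$. Every block contains a joint with $|a_i|\ge\kappa/3$. To see this, apply \eqref{eq:nondeg} to a wrench with zero force and unit moment orthogonal to $f$, and use $|u_j\times u_l|\le|a_j|+|a_l|$. By \eqref{eq:omega} and Step 2,
\begin{equation}\label{eq:approx}
\bigl|\omega_{ij}-(Z_j-Z_i)\ip{a_i}{a_j}\bigr|\le3R_0.
\end{equation}

Suppose that eight joints with $|a_i|\ge\kappa/3$, renumbered $1,\dots,8$ in their order along the chain, satisfy $Z_{l+1}-Z_l\ge H:=400R_0/\kappa^2$. The $a_i$ lie in a plane, so the $t\in\R^8$ with $\sum t_ia_i=0$ form a space of dimension at least six. For such $t$ put $S_l=\sum_{i\le l}t_ia_i$. Then
\[
\sum_{i<j}t_it_j(Z_j-Z_i)\ip{a_i}{a_j}=-\sum_{l=1}^7(Z_{l+1}-Z_l)|S_l|^2\le-\frac{H\kappa^2}{36}|t|^2,
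\]
because $\sum t_l^2|a_l|^2=\sum|S_l-S_{l-1}|^2\le4\sum|S_l|^2$. By \eqref{eq:approx}, $Q(t)\le(\frac{21}2-\frac{400}{36})R_0|t|^2$, which contradicts \eqref{eq:six}.

It follows that no base point is more than $H'=7(H+3rL)$ higher than an earlier one. Otherwise we could pass seven times to the first later block that is at least $H+2rL$ higher, and choose one joint from each of the eight blocks.

\paragraph{Step 4: Add up the stable intervals}
If there are $\nu\ge K$ blocks, their largest and smallest heights differ by at least $\nu/K'-1$, by Step 2. By Step 3, the first height is within $H'$ of the largest, and the last is within $H'$ of the smallest. After adjusting constants to cover short intervals and remainders, every stable interval $I$ satisfies
\begin{equation}\label{eq:drop}
\sum_{i\in I}(Z_{i+1}-Z_i)\le C_1-c_1|I|\qquad\text{if }|f|=1,
\end{equation}
with $c_1>0$. If $f=0$, it satisfies $|I|\le Kr$.

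Now remove shortest unstable initial intervals from the chain, one after another, until the rest is stable. Each removed interval supports a vector with $\eta_t=0$ and $Q(t)<0$. These vectors are $Q$-orthogonal by \eqref{eq:add}, so there are at most $\iota$ of them. Each removed interval is stable without its last joint. The chain therefore consists of at most $\iota+1$ stable intervals and at most $\iota$ further joints.

For $f=0$ this bounds $m$ by a multiple of $\iota+1$. For $|f|=1$, sum \eqref{eq:drop} and use $|Z_1|\le L$ and $|Z_{i+1}-Z_i|\le L$. This gives $Z_{m+1}\le C_0(\iota+1)-c_0m$, as required.\qed

\section{Proof of the explicit range}\label{app:explicit}
For a single ring, the force in Step 3 of Section~\ref{sec:topology} is $f=F_n(\phi)0$. So Theorem~\ref{thm:explicit} follows from the next bound.

\begin{proposition}
Let $\cos\alpha=-1/3$. A stress of $F_n$ with $\ip f{F_n(\phi)0}\ge0$ has index at least $\lfloor(n-1)/29\rfloor-3$.
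\end{proposition}

Again let $|f|\in\{0,1\}$. We have $u_i=p_{i+1}-p_i$, $\ip{u_i}{u_{i+1}}=\frac13$ and $|u_i\times u_{i+1}|=s:=\sqrt8/3$. The moment $M_i=M(p_{i+1})$ is orthogonal to both bonds at $p_{i+1}$, so $M_i=\tau_i\,u_i\times u_{i+1}$ for $1\le i<n$. Put
\[
m_i=|M_i|,\quad z_i=\ip f{u_i},\quad\rho_i=|f\times u_i|,\quad
w_i=\bigl(m_{i-1}^2+\ip{M_{i-1}}{M_i}+m_i^2\bigr)^{1/2}.
\]

\paragraph{Step 1: Make the form tridiagonal}
For $1<i<n$, the identity $M_i-M_{i-1}=f\times u_i$ gives
\begin{equation}\label{eq:equilibrium}
\tau_{i-1}u_{i-1}-\nu_iu_i+\tau_iu_{i+1}=-f,\qquad\nu_i=z_i+\tfrac13(\tau_{i-1}+\tau_i).
\end{equation}
So the twist of $t^i=\tau_{i-1}e_{i-1}-\nu_ie_i+\tau_ie_{i+1}$ has angular part $-f$.

\begin{lemma}
With $x_1=x_n=0$, the form $J(x)=Q(\sum_{1<i<n}x_it^i)$ equals
\begin{equation}\label{eq:jacobi}
s^2\sum_{i=1}^{n-1}\tau_i^3\bigl(2x_ix_{i+1}-\tfrac13x_i^2-\tfrac13x_{i+1}^2\bigr)-\sum_{i=2}^{n-1}z_iw_i^2x_i^2.
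\end{equation}
If $J$ has $\iota'$ negative eigenvalues, then $\iota\ge\iota'-3$.
\end{lemma}
\begin{proof}
By \eqref{eq:omega}, $\omega_{i,i+1}=s^2\tau_i$. Put $\theta=\ip{u_{i-1}\times u_i}{u_i\times u_{i+1}}$. The vector $u_{i-1}\times u_{i+1}$ has inner product $\frac13(s^2+\theta)$ with both $u_{i-1}\times u_i$ and $u_i\times u_{i+1}$. Substituting \eqref{eq:equilibrium} into \eqref{eq:omega} gives
\begin{align*}
\omega_{i-1,i+1}&=\ip{M_{i-1}}{u_{i-1}\times u_{i+1}}+\ip{f\times u_{i-1}}{u_i\times u_{i+1}}\\
&=\tfrac13s^2(\tau_{i-1}+\tau_i)-z_i\theta.
\end{align*}
Hence
\[
Q(t^i)=-\nu_is^2(\tau_{i-1}^2+\tau_i^2)+\tau_{i-1}\tau_i\,\omega_{i-1,i+1}
=-\tfrac13s^2(\tau_{i-1}^3+\tau_i^3)-z_iw_i^2.
\]
For the cross terms we use the general identity
\[
Q(t+t')-Q(t)-Q(t')=\lambda([\eta_t,\eta_{t'}])+2\sum_{a<b}t'_at_b\,\omega_{ab}
\]
with $t=t^i$, $t'=t^j$ and $i<j$. The bracket is a translation orthogonal to $f$, so the first term vanishes. The second is $2s^2\tau_i^3$ if $j=i+1$, and zero otherwise. This proves \eqref{eq:jacobi}.

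The twists in $\ker\lambda$ with angular part in $\R f$ form a space of dimension three. So $\eta_t=0$ imposes at most three conditions on $x$.
\end{proof}

If $f=0$, then $z_i=0$ and $|\tau_i|$ is a non-zero constant. Any two consecutive indices then support a negative vector, so $\iota'\ge\lfloor(n-1)/3\rfloor$ and we are done. From now on $|f|=1$.

\paragraph{Step 2: Estimate an interval without negative vectors}
\begin{lemma}\label{lem:window}
If $J\ge0$ on the vectors supported in an interval $I\subset\{2,\dots,n-1\}$, then $\sum_{i\in I}(z_i+\frac38\rho_i)\le2.9$.
\end{lemma}
\begin{proof}
Each summand is at most $1.07$, because $z_i^2+\rho_i^2=1$. So we may assume $|I|\ge3$.

If $w_i=0$, then $m_{i-1}=m_i=\rho_i=0$ and $z_i=\pm1$. Suppose this happens with $i\in I$ and $z_i=1$. If $i+2\in I$, then $z_{i+1}=\frac13$, $w_{i+1}=s$ and $|\tau_{i+1}|=1$. The coefficient of $x_{i+1}^2$ in $J$ is at most zero and that of $x_{i+1}x_{i+2}$ is non-zero, which contradicts $J\ge0$. The same argument excludes $i-2\in I$. The sum is then at most $1+2(\frac13+\frac38)<2.9$. We may therefore assume that $z_i=-1$ whenever $w_i=0$.

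Put $x_i=\pm1/w_i$ for $i\in I$ with $w_i\ne0$, and $x_i=0$ otherwise. Choose the signs so that $\tau_ix_ix_{i+1}\le0$. With $X_i=m_i|x_i|$ and $Y_i=m_i|x_{i+1}|$, the inequality $J(x)\ge0$ implies
\begin{equation}\label{eq:tested}
\sum_{i\in I}z_i+\frac1s\sum_im_i\bigl(2X_iY_i-\tfrac13X_i^2-\tfrac13Y_i^2\bigr)\le0.
\end{equation}
Let $\varphi(X)=-\frac43X^2+3X-\frac98$. Then
\[
2XY-\tfrac13X^2-\tfrac13Y^2=\varphi(X)+\varphi(Y)+(X+Y-\tfrac32)^2.
\]
Apply this whenever $i,i+1\in I$, drop the square, and collect the terms of the second sum in \eqref{eq:tested} by bonds. Bonds with $w_i=0$ contribute nothing. Any other inner bond of $I$ contributes
\[
\Phi=m_-\varphi(m_-/w)+m_+\varphi(m_+/w),
\]
where $m_\pm$ are the lengths of the moments at its two ends.

Put $S=m_-+m_+$, so that $\rho\le S$. The function $\Phi$ is homogeneous of degree one in the two moments. When $S=1$ we have $m_-^2+m_+^2=\frac13(2w^2+\rho^2)$ and $m_-^3+m_+^3=w^2-\frac12(1-\rho^2)$. By the inequality of arithmetic and geometric means,
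\begin{align*}
\Phi&=(1-\rho^2)\Bigl(2w+\frac2{3w^2}\Bigr)+\rho^2\Bigl(2w+\frac1w\Bigr)-\frac{59}{24}\\
&\ge(1-\rho^2)\sqrt[3]{18}+\rho^2\sqrt8-\frac{59}{24}.
\end{align*}
For general $S$ this gives
\begin{equation}\label{eq:Phi}
\Phi\ge0.16\,S+0.2\,\rho^2/S\ge\tfrac38s\rho.
\end{equation}

An end bond of $I$ contributes $\Phi-m\psi(X)$. Here $m$ is the length of its outer moment, $X=m/w$, and $\psi(X)=-X^2+3X-\frac98$. Let $X_0=1/\sqrt3$. The number $X_0w$ is the $L^2$ norm of $M$ along the bond, so $m-X_0w\le X_0\rho$ by the triangle inequality. For $X_0\le X\le3-X_0$ we obtain
\[
m\bigl(\psi(X)-\psi(X_0)\bigr)=(m-X_0w)\,X(3-X_0-X)\le\tfrac14X_0(3-X_0)^2\rho\le0.85\,\rho.
\]
For other $X$ the left side is at most zero. Since $0<\psi(X_0)<0.28$ and $m\le(S+\rho)/2$, we get $m\psi(X)\le0.14\,S+\rho$. By \eqref{eq:Phi}, an end bond contributes at least $-1$.

Altogether, \eqref{eq:tested} gives $\sum_{i\in I}(z_i+\frac38\rho_i)\le2(\frac1s+\frac38)<2.9$.
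\end{proof}

\paragraph{Step 3: Count}
From $\{2,\dots,n-1\}$, repeatedly remove a shortest initial interval that supports a negative vector, together with the next index. Since $J$ is tridiagonal, these vectors are $J$-orthogonal, and there are at most $\iota'$ of them. The $n$ bonds thus split into at most $\iota'+1$ intervals as in Lemma~\ref{lem:window} and at most $2\iota'+2$ single bonds.

We have $\sum z_i\ge0$ by hypothesis, and $\rho_i+\rho_{i+1}\ge s$. Therefore
\[
\frac38\cdot\frac s2\,(n-1)\le\sum_{i=1}^n\bigl(z_i+\tfrac38\rho_i\bigr)\le5.04\,(\iota'+1).
\]
So $\iota'+1>(n-1)/29$, which proves the proposition.\qed

\section{Proof of the energy theorem}\label{app:energy}
Tori carry their uniform probability measures, and constants may depend on $\alpha$. We fix a Euclidean norm on $\fg$.

\paragraph{Step 1: Build a coil that absorbs a given motion}
Let $\zeta=e^{\mathrm i\pi/3}$. Since $\alpha<2\pi/3$, there are $a,z>0$ with $3a^2=2-2\cos\alpha$ and $a^2+4z^2=1$. The points $q_j=(a\zeta^j,(-1)^jz)\in\mathbb C\times\R$ form the \emph{chair}, a point of $\cC_6$. The Pl\"ucker coordinates of its edges are
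\[
q_{j+1}-q_j=\bigl(a(\zeta-1)\zeta^j,\,-2z\zeta^{3j}\bigr),\qquad
q_j\times q_{j+1}=\bigl(\mathrm iaz(1+\zeta)\zeta^{4j},\,\tfrac{\sqrt3}2a^2\bigr).
\]
Together with their conjugates, these components are non-zero multiples of the six characters of $\Z/6$. So the six twists are independent. Hence $F_6$ maps a small open ball $U\subset\T^6$ about the chair diffeomorphically onto a neighbourhood of $1\in G$.

Choose a compact neighbourhood $W$ of $1$ and $\delta_0>0$ with $W^{-1}\exp(y)W\subset F_6(U)$ for $|y|\le\delta_0$. Let $b_0=1$, and let $b_1,b_2,\dots$ be independent random elements of $G$ with a fixed smooth density supported in $W$. For $y\in\fg$ with $|y|\le q\delta_0$, the \emph{coil of order $q$ with input $y$} is the random point of $U^q\subset\T^{6q}$ whose $j$th block satisfies
\[
F_6=b_{j-1}^{-1}\exp(y/q)\,b_j.
\]
It has the following properties.
\begin{enumerate}
\item Its end frame is $F_{6q}=\exp(y)\,b_q$.
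\item The $b_j$ are smooth functions of $y$ and the torsions. The torsions have a density that is smooth jointly in $y$ and the torsions.
\item The first $j$ blocks have density at most $\Lambda^j$, for a constant $\Lambda\ge1$. Indeed, given the earlier blocks, the law of the next value of $F_6$ is a left translate of the fixed law.
\item If $y$ moves while the $b_j$ stay fixed, the torsions move smoothly, with speed $O(|\dot y|)$.
\end{enumerate}

\paragraph{Step 2: Average the belt trick}
\begin{lemma}\label{lem:belt}
For each $\delta>0$ there are $l$ and a smooth divergence-free vector field $X$ on $\T^l$ with
\[
dF_l(X)=0,\qquad\int X=e_1,\qquad\|X-e_1\|_{L^2(\T^l)}\le\delta.
\]
\end{lemma}
\begin{proof}
After joint $1$, reserve $K_1$ slots of $6q_1$ joints, followed by $K_2$ slots of $6q_2$ joints. We construct a random loop $\phi(s)$, $s\in\R/4\pi\Z$, along which $F_l$ is constant. Choose uniformly a slot $a$ of the first kind and a slot $a'$ of the second. Put $\phi_1=s$, and fill the two slots with independent coils with inputs $y(s)$ and $y'(s)$. All other torsions are uniform, independent and constant in $s$. Then
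\[
F_l=D(s)\exp(y'(s))\,b'_{q_2}P'',\qquad D(s)=R(s)P\exp(y(s))\,b_{q_1}P',
\]
where $P,P',P''$ do not depend on $s$.

Let $u=(\rot P)^{-1}e_3$, and write $R_u$ for rotations about $u$. Choose a unit vector $v\perp u$ uniformly, and let $y(s)\in\mathfrak{so}(3)$ have angular part $\pi R_u(-s/2)v$. This is $4\pi$-periodic and bounded, so a constant $q_1$ suffices. If $H$ is the half-turn about $v$, then
\[
R_u(s)\exp(y(s))=R_u(s/2)\,H\,R_u(s/2)=H.
\]
So $\rot D(s)$ is constant, and $D(s)^{-1}D(0)$ is a translation of length $|R(s)P0-P0|$. Let $y'(s)$ be this translation, viewed as an element of $\fg$. Then $F_l$ is constant along the loop. Both $y'$ and $\dot y'$ are bounded in terms of $K_1$ alone, and we choose $q_2$ accordingly.

Take $s$ uniform, and define $X$ by
\[
\int\ip XV=\mathbb E\,\ip{\dot\phi(s)}{V(\phi(s))}\qquad\text{for all smooth vector fields }V.
\]
The loops are closed, so $X$ is divergence-free. They lie in fibres of $F_l$, so $dF_l(X)=0$. Only $\phi_1$ winds, so $\int X=e_1$.

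To estimate $X$, let $\varrho_a$ and $\varrho_{aa'}$ be the densities of the two coils, given $s$, $v$ and the torsions that precede them. Let $V_a$ and $V_{aa'}$ be their velocities. Then
\[
X=\frac1{K_1}\sum_a\operatorname*{avg}_{s,v}\Bigl[\varrho_a\cdot\frac1{K_2}\sum_{a'}\varrho_{aa'}\bigl(e_1+V_a+V_{aa'}\bigr)\Bigr],
\]
where the average is over $v$ and the two lifts $s$ of $\phi_1$. In particular $X$ is smooth.

Fix $a,s,v$ and the torsions of the slots of the first kind, with $\varrho_a>0$. The density $\varrho_{aa'}$ does not depend on later slots, and it has mean one over slot $a'$. So the functions $\varrho_{aa'}-1$ are orthogonal. The $V_{aa'}$ point in disjoint sets of coordinates. All these quantities are bounded in terms of $K_1$. Replacing the inner average by $e_1+V_a$ therefore changes $X$ by at most $C(K_1)/\sqrt{K_2}$ in $L^2$.

In the same way, the functions $\operatorname{avg}\varrho_a-1$ are orthogonal, and the fields $\operatorname{avg}(\varrho_aV_a)$ point in disjoint sets of coordinates. These are bounded independently of $K_1$. Hence
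\[
\|X-e_1\|_{L^2}\le\frac C{\sqrt{K_1}}+\frac{C(K_1)}{\sqrt{K_2}}.
\]
Choose first $K_1$ and then $K_2$.
\end{proof}

\paragraph{Step 3: Compare the ring with a free chain}
\begin{lemma}\label{lem:equi}
For every continuous $\Phi\colon\T^l\to\R$, we have $\int\Phi(\phi_1,\dots,\phi_l)\,d\mu\to\int_{\T^l}\Phi$ as $n\to\infty$.
\end{lemma}
\begin{proof}
We measure volumes in $\cC_n^\circ$ in units of $(2\pi)^{n-6}$, and first bound the total volume from below. For independent uniform torsions, $\mathbb E\ip{u_i}{u_j}=(-\cos\alpha)^{|i-j|}$. Hence $\mathbb E|F_m(\phi)0|^2=O(m)$. Also, every $h\in G$ has a logarithm of norm $O(1+|h0|)$.

Let $q=\lceil C\sqrt n\rceil$ with $C$ large. For at least half of all choices of the first $n-6q$ torsions, $F_{n-6q}^{-1}=\exp(y)$ with $|y|\le q\delta_0$. The coil with input $y$, with $b_q$ replaced by $1$, then closes the ring. The result lies in $\cC_n^\circ$, since its last block lies in $U$. By property (3), the projection of $\cC_n^\circ$ to the first $n-6$ coordinates has measure at least $\frac12\Lambda^{-q}$. So the total volume is at least $e^{-O(\sqrt n)}$.

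Let $\bar\Phi\colon\T^n\to\R$ be the average of $\Phi$ over all cyclic shifts. Changing one torsion changes it by $O(1/n)$. Fix $\epsilon>0$. By the bounded differences inequality \cite{mcdiarmid}, the set $\{|\bar\Phi-\int\Phi|>\epsilon\}\subset\T^n$ has measure at most $2e^{-c'n}$ for some $c'>0$. Let $\mathcal B\subset\cC_n^\circ$ be the set where $|\bar\Phi-\int\Phi|>2\epsilon$. For large $n$, each projection of $\mathcal B$ that forgets six coordinates then has measure at most $2e^{-c'n}$.

By the Cauchy--Binet formula, the squared Jacobians of these $\binom n6$ projections sum to one. The non-critical points in a fibre of a projection are isolated solutions of a polynomial system of bounded degree in twelve variables. Their number is bounded by an absolute constant \cite{milnorbetti}. By the area formula, $\mathcal B$ has volume $O(n^6e^{-c'n})$. Thus $\mu(\mathcal B)\to0$. Finally, $\int\Phi\,d\mu=\int\bar\Phi\,d\mu$ by cyclic symmetry.
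\end{proof}

\paragraph{Step 4: Transfer the field to the ring}
Fix $\delta>0$, and let the field $X$ of Lemma~\ref{lem:belt} act on the first $l$ coordinates of $\T^n$. Consider the $6\times6$ matrices
\[
\Xi=\sum_{i=1}^n\xi_i\xi_i^\top,\qquad\Xi'=\sum_{i>l}\xi_i\xi_i^\top.
\]
The flow of $X$ preserves $F_n$ and the uniform measure. It therefore preserves $\cC_n^\circ$ and the fibre measure $(\det\Xi)^{-1/2}\mu$ on it. It also preserves $\xi_i$ for $i>l$, because it preserves $F_l$. So it preserves $\chi\mu$, where $\chi=(\det\Xi'/\det\Xi)^{1/2}\in[0,1]$. Consequently $Y_1=\chi X$ satisfies
\begin{equation}\label{eq:divfree}
\int\ip{\nabla h}{Y_1}\,d\mu=0
\end{equation}
for every bounded smooth $h\colon\cC_n^\circ\to\R$ of finite energy.

The normal component of $e_i$ has squared length $\xi_i^\top\Xi^{-1}\xi_i$, with mean $6/n$ by symmetry. Since
\[
1-\chi\le1-\det(\Xi^{-1}\Xi')\le\operatorname{tr}\bigl(\Xi^{-1}(\Xi-\Xi')\bigr)=\sum_{i\le l}\xi_i^\top\Xi^{-1}\xi_i,
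\]
we get $\int(1-\chi)\,d\mu\le6l/n$. Cyclic shifts of $Y_1$ give fields $Y_i$, which also satisfy \eqref{eq:divfree}. Each has only $l$ non-zero components. By Lemma~\ref{lem:equi}, as $n\to\infty$,
\begin{equation}\label{eq:Y}
\|Y_i-e_i\|_{L^2(\mu)}\le\delta+o(1),\qquad\Bigl\|\int Y_i\,d\mu-e_i\Bigr\|_{\ell^1}=o(1).
\end{equation}

\paragraph{Step 5: Test a circular coordinate}
Let $g$ be as in part (1) of Theorem~\ref{thm:energy}, and take $\delta<10^{-3}$. By Corollary~\ref{cor:dictionary}, for large $n$ we have $[g]=\sum w_i[\phi_i]$ with $0\ne w\in\Z^n\cup(\Z+\frac12)^n$. The map $2g-\sum2w_i\phi_i$ is null-homotopic. So $dg=\sum w_i\,d\phi_i+dh$, with $h$ real-valued and continuous on the compact set $\cC_n$. By \eqref{eq:divfree} and \eqref{eq:Y},
\[
\int\ip{\nabla g}{Y_i}\,d\mu=\Bigl\langle w,\int Y_i\,d\mu\Bigr\rangle=w_i+o(1)\|w\|_\infty.
\]

Let $a=\int\nabla g\,d\mu\in\R^n$, so that $|a|^2\le E(g)\le6/5$. By the Cauchy--Schwarz inequality, the left side above is within $2\delta$ of $a_i$ for large $n$. It follows first that $\|w\|_\infty\le2$, and then that $|a_i-w_i|\le3\delta$ for all $i$. How large $n$ must be depends on $\delta$, but not on $g$.

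If $w\in(\Z+\frac12)^n$, then $|a|^2\ge5(\frac12-3\delta)^2>\frac65$. If $w\in\Z^n$ has two non-zero entries, or an entry of modulus two, then $|a|^2\ge2(1-3\delta)^2>\frac65$. Both are impossible. So $w=\pm e_i$ for some $i$, and
\[
E(g\mp\phi_i)=E(g)\mp2a_i+E(\phi_i)\le E(g)-1+6\delta.
\]
As $\delta$ is arbitrary, this proves part (1).

For part (2), the torsions are a basis whose elements have energy $1-6/n$. An optimal basis has no element of larger energy, since such an element could be exchanged for a suitable torsion. Part (1) therefore applies to each of its $n$ elements, with $E(g)<1$. Their classes are independent, so each index $i$ occurs exactly once.\qed

\end{document}
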